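# THE SLOWEST CHANGE VISIBLE IN A PARTICLE CLOUD: A BOUND FOR MIXING MODELS AND SHARP RATES FOR A PHASE TRACKING MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how slow a change in a system model can be detected, by any test, from the current output of an $N$-particle filter that still runs on the old model. Let $\Delta^2$ bound the Kullback–Leibler divergence of the change per time step. For mixing kernels and under a moment condition on the weights, detection probability exceeds false alarm probability by at most $C\Delta\sqrt{\log N}$, uniformly in time. We then find the critical rate for a phase that has sufficiently strong state noise and is observed through a one-bit sensor. With constant sensor gain the general bound is attained. With a known, uniformly distributed gain the critical rate is $n^{-1/2}$, where the product of the first $n$ Fourier coefficients of the state noise is about $N^{-1/2}$. For Gaussian state noise, an arbitrarily small fluctuation of the gain thus raises the critical value of $\log N$ from order $\Delta^{-2}$ to order $\Delta^{-6}$. Finally, for additive Gaussian models with injective dynamics and a sensor that is non-quadratic in every direction, the exact posterior of the old model loses no information about the change.

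## 1. INTRODUCTION

When the dynamics of a hidden state change at an unknown time, a particle filter (PF) built for the original system goes on running with an incorrect model. Vaswani [1] bounded the resulting errors and applied the bounds to a statistic for slow changes, the expected log likelihood (ELL). This statistic is computed from the current particle cloud. So is its companion for sudden changes, the observation likelihood (OL), which also uses the current observation. Both rely on the filter to accumulate the evidence.

We ask how much evidence the cloud holds. Suppose that a test may use the current cloud in any way, but may not see earlier clouds or observations. How slow a change can it detect?

Under mixing, one might expect only the last few observations to matter. But the influence of an old observation can be small and still be readable. The answer depends on how many observations remain readable above the Monte Carlo noise. We bound this number by order $\log N$ for mixing models, and determine its order in a family of phase tracking models with strong state noise. In that family it is of order $\log N$ for binary observations. When the sensor gain fluctuates continuously it is smaller, and it is set by the smoothness of the state noise.

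**Related Work:** ELL and OL are developed further in [2]. Time-uniform PF error bounds under mixing go back to [3, 4]. The closest result to ours is that of Karjalainen, Lee, Singh and Vihola [5]. They show that, for fixed weight functions bounded above and below, a mixing PF forgets its initial cloud in $O(\log N)$ steps, and that this order is optimal. Our Theorem 1 adapts their Hellinger argument. Our main result, Theorem 2, concerns an effect that is absent when the observations are fixed: small variations of recent observations can mask old ones long before the PF forgets them.

The proof of Theorem 2 uses three older ideas. Filtering on the circle by Fourier series was studied by Willsky [6]. The coding of discrete observations by a Cantor set of posteriors goes back to Blackwell [7]. Matching finitely many modes by a change of variables in the noise is a method from randomly forced PDEs; see [8].

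Theorem 3 is related to results on the nonexistence of finite-dimensional filters, such as [9, 10]. These say that the posterior cannot be stored in a bounded number of coordinates. For detection we need the stronger property that it determines the observations.

**System Model:** The state $X_t$ is a Markov chain on a Polish space $E$ with initial law $\pi_0$. Given the states, the observations $Y_t$, $t\ge1$, are independent, and the law of $Y_t$ depends only on $X_t$. The original system has transition kernel $Q^0$. The changed system has kernels $Q^c_t$, with the same $\pi_0$ and the same sensor.

**Particle Filtering Algorithm:** We use the bootstrap filter [11] with $N\ge2$ particles, a kernel $Q^{pf}$ and positive weight functions $\psi_y$. Unless stated otherwise, $Q^{pf}=Q^0$ and $\psi_y$ is proportional to the likelihood. The points $x_0^{(i)}$ are i.i.d. from $\pi_0$. At time $t$ the filter draws $\bar x_t^{(i)}\sim Q^{pf}(x_{t-1}^{(i)},\cdot)$, forms
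$$\bar\pi_t^N\propto\sum_{i=1}^N\psi_{Y_t}(\bar x_t^{(i)})\,\delta_{\bar x_t^{(i)}},$$
and draws the $x_t^{(i)}$ i.i.d. from $\bar\pi_t^N$. We call $\xi_t=(\bar x_t^{(i)})_{i\le N}$ the predicted cloud. Given the observations and the earlier predicted clouds, it is an i.i.d. sample from $\eta_t^N=\bar\pi^N_{t-1}Q^{pf}$, where $\eta_1^N=\pi_0Q^{pf}$. The **current output** is
$$Z_t^N=\big(Y_t,\ \xi_t,\ (x_t^{(i)})_{i\le N}\big).$$

**Notation:** The exact posterior and predictor of the model used by the PF are $\pi_t$ and $\eta_t$. We write $(\mu,\phi)=\int\phi\,d\mu$, $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Laws under the two systems are $\mathcal L^0$ and $\mathcal L^c$. Positive constants $c,C$ may change from line to line. They may depend on the original model and on $Q^{pf},\psi$, but not on $N$, $t$ or the change.

**Organization of the Paper:** Section 2 states the results, and Section 3 applies them to change detection. Section 4 concludes. The theorems are proved in Section 5.

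## 2. BOUNDING THE EVIDENCE IN THE CLOUD

**Definition 1** *A change has **rate at most $\Delta$** if $\mathrm{KL}(Q_t^c(x,\cdot)\,\|\,Q^0(x,\cdot))\le\Delta^2$ for all $t,x$. Its **visibility** at time $t$ is*
$$D_{t,N}=\mathrm{TV}\big(\mathcal L^c(Z_t^N),\mathcal L^0(Z_t^N)\big).$$
*We write $d_N(\Delta)$ for the supremum of $D_{t,N}$ over all $t$ and all changes of rate at most $\Delta$.*

The change may start at any time. By Pinsker's inequality, the model error per time step of [1] satisfies $D_{Q,t}\le\sqrt2\,\Delta\sup_x\psi_{Y_t}(x)$.

**Definition 2** *The PF has **memory** $M(N)$ if, along all sequences of pairs $(N,\Delta)$ with $0<\Delta\le1$,*
$$\Delta^2M(N)\to0\ \Rightarrow\ d_N(\Delta)\to0,\qquad \Delta^2M(N)\to\infty\ \Rightarrow\ d_N(\Delta)\to1.$$

Thus the cloud is worth about $M(N)$ observations, and the critical rate of change is $M(N)^{-1/2}$.

**Theorem 1** *Assume that $Q^0$ and $Q^{pf}$ have densities with values in $[\epsilon,1/\epsilon]$, $0<\epsilon<1$, with respect to a probability measure $\nu$. Put $\rho(y)=\sup\psi_y/\inf\psi_y$ and assume that $b_0=\sup_x\mathbb E[\rho(Y_t)\mid X_t=x]<\infty$. The kernel $Q^{pf}$ need not equal $Q^0$, and $\psi_y$ need not be the likelihood. Then*
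$$d_N(\Delta)\le C\Delta\sqrt{\log N},$$
*where $C$ depends only on $\epsilon$ and $b_0$.*

### 2.1. Sharp Rates for a Phase Tracking Model

**Definition 3** *In the **phase tracking model**, $E=\mathbb R/2\pi\mathbb Z$, $\pi_0$ is uniform, and $X_t=X_{t-1}+\zeta_t$. The noise $\zeta_t$ is i.i.d. and symmetric, with Fourier coefficients $\lambda_j=\mathbb E\cos(j\zeta_t)$. The observation is $Y_t=A_tS_t$. The gains $A_t\in[\frac14,\frac12]$ are i.i.d. and independent of the states, and the bits $S_t$ satisfy*
$$\Pr(S_t=\pm1\mid X_t,A_t)=\tfrac12(1\pm A_t\cos X_t).$$
*Hence $\psi_y(x)=1+y\cos x$.*

This is an interferometric measurement whose fringe contrast $A_t$ is known to the filter. Our main result is the following.

**Theorem 2** *There is an absolute constant $\Lambda_0>0$ with the following property. In the phase tracking model, assume that*
$$\lambda_1\ge\lambda_2\ge\dots>0,\qquad \Lambda\triangleq\sum_{j\ge1}\lambda_j\le\Lambda_0,\qquad\lambda_2\le\lambda_1/8.\tag{1}$$

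*(a) If the gain is constant, the PF has memory $\log N$.*

*(b) If the gain is uniform on an interval $J\subset[\frac14,\frac12]$ of positive length, the PF has memory*
$$n(N)=\min\{n:\ \lambda_1\lambda_2\cdots\lambda_n\le N^{-1/2}\}.$$

*In both cases, the convergence to $1$ in Definition 2 holds for the change*
$$Q^c(x,dx')=Q^0(x,dx')+\tfrac{\Delta}{2}\cos x'\,\tfrac{dx'}{2\pi},\tag{2}$$
*uniformly over all times $t$ at least as large as the memory.*

**Corollary 2** *Let the state noise be wrapped symmetric stable, $\lambda_j=e^{-\sigma j^\alpha}$, with $0<\alpha\le2$ and $\sigma$ sufficiently large depending on $\alpha$. For uniformly distributed gain the memory is $(\log N)^{1/(1+\alpha)}$. In particular, the orders are as follows.*

| Gain | State noise | Memory | Critical $\Delta$ | Critical $\log N$ |
|---|---|---|---|---|
| constant | any $\alpha$ | $\log N$ | $(\log N)^{-1/2}$ | $\Delta^{-2}$ |
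| uniform | Cauchy | $(\log N)^{1/2}$ | $(\log N)^{-1/4}$ | $\Delta^{-4}$ |
| uniform | Gaussian | $(\log N)^{1/3}$ | $(\log N)^{-1/6}$ | $\Delta^{-6}$ |

**Proof of Corollary:** Condition (1) holds for large $\sigma$, and $-\log(\lambda_1\cdots\lambda_n)\sim\sigma n^{1+\alpha}/(1+\alpha)$. ∎

The reason for (b) is that the ratios of successive Fourier coefficients of $\pi_t$ form an approximate shift register. The $j$-th most recent observation is stored at amplitude $\lambda_1\cdots\lambda_{j-1}e^{-O(j)}$, so the cloud resolves about $n(N)$ entries. Older observations do perturb these entries. But a small adjustment of the last $n(N)$ gains reproduces the perturbation exactly.

### 2.2. The Limit of Infinitely Many Particles

The next result shows that, in a large class of standard models, filtering with the incorrect model destroys no evidence. Any loss is caused by the particles.

**Theorem 3** *Let $E$ be $\mathbb R^d$ or a flat torus. Let the original system be $X_t=f(X_{t-1})+\zeta_t$, $Y_t=h(X_t)+w_t\in\mathbb R^p$, with nondegenerate Gaussian noises and any $\pi_0$. Assume that $f,h$ are Borel and $f$ is injective. Assume also that for no vector $\delta\ne0$ is $\delta\cdot h$ a.e. equal to a polynomial of degree at most two (on a torus, to a constant). Then, for every $t$, the map $y_{1:t}\mapsto\pi_t$ is injective outside a Lebesgue null set. For every change,*
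$$\lim_{N\to\infty}D_{t,N}=\mathrm{TV}\big(\mathcal L^c(Y_{1:t}),\mathcal L^0(Y_{1:t})\big).\tag{3}$$

In particular, the correct posterior is almost surely a function of the incorrect one.

## 3. THE CHANGE DETECTION PROBLEM

Let $p_t^0$ be the prior density of $X_t$. With $\psi_y$ equal to the likelihood, the particle versions of the two statistics of [1] are
$$ELL_t^N=(\bar\pi_t^N,-\log p_t^0),\qquad OL_t^N=-\log\Big(\frac1N\sum_i\psi_{Y_t}(\bar x_t^{(i)})\Big).$$
Both are functions of $Z_t^N$. Under the assumptions of Theorem 1, any alarm at time $t$ based on them, or on other posterior expectations, therefore satisfies
$$\Pr(\text{detection})\le\Pr(\text{false alarm})+C\Delta\sqrt{\log N}.$$
This holds however long the change has lasted. As $\Delta\to0$, a fixed advantage requires $N\ge\exp(c/\Delta^2)$. The bound does not cover non-mixing signals, such as a random walk on the line, where a slow change can build up in the state itself.

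For the models of Theorem 3 on a torus with bounded $h$, Theorem 1 applies as well. Every change that can be detected without error from the infinite observation record can then be detected, with arbitrarily small error, from a single cloud. Yet the cloud must be exponentially large in $\Delta^{-2}$.

### 3.1. Improving Detection

To reduce the error in approximating ELL, [1] suggests running the PF with inflated noise or with a mixture kernel. By Theorem 1, no fixed mixing choice of $Q^{pf}$ gives a memory of larger order than $\log N$. In the setting of Theorem 2(b), this best order is reached by making the *sensor* model incorrect.

**Corollary 3** *In the setting of Theorem 2(b), let the PF ignore the gain and use the weights $1+\frac12S_t\cos x$. Then its memory is $\log N$.*

**Proof of Corollary:** Theorem 1 gives the first implication of Definition 2. For the second, the decoding argument in the proof of Theorem 2(a) holds for every bit sequence. The test on the decoded bits works for every gain distribution. ∎

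For strong Gaussian state noise, discarding the gain thus lowers the critical $\log N$ from order $\Delta^{-6}$ to order $\Delta^{-2}$. It is far cheaper still to keep a record outside the filter. A sum of $k$ bits detects the change (2) once $k\Delta^2$ is large. This supports the use of cumulative statistics, as in [2].

## 4. CONCLUSION

Under mixing and a moment condition, the current output of a PF is worth at most order $\log N$ observations for detecting a slow change. In the phase tracking model under (1), this order is attained for constant gain. For uniformly fluctuating gain the memory is determined by products of the Fourier coefficients of the state noise. We have not determined the memory for weak state noise or for the general models of Theorem 3.

## 5. APPENDIX

### 5.1. Mixing Models

Assume the hypotheses of Theorem 1 and put $\tau=1-\epsilon^2$. We identify predictors with their $\nu$-densities and write $\|\cdot\|_2$ for the $L^2(\nu)$ norm. For fixed observations and $s<t$, let $\Phi_{s,t}(\mu)$ be the exact predictor at time $t$ when the predictor at time $s$ is $\mu$. The first lemma is standard [3, 4]; we prove the form that we need.

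**Lemma 1** *Fix the observations.*

*(i) $\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\mu')\|_\infty\le C\tau^{t-s-1}\min\{1,\rho(y_s)\mathrm{TV}(\mu,\mu')\}$.*

*(ii) Given $\xi_s$, with empirical measure $\mu_s$,*
$$\big(\mathbb E\|\eta_t^N-\Phi_{s,t}(\mu_s)\|_2^2\big)^{1/2}\le\frac C{\sqrt N}\sum_{s<j<t}\tau^{t-j-1}\rho(y_j).$$

*(iii) If $\rho$ is bounded, then $\mathbb E\|\eta_t^N-\eta_t\|_2^2\le C/N$, and $\mathbb E(\bar\pi_t^N-\pi_t,\phi)^2\le C/N$ for $|\phi|\le1$.*

**Proof:** In the model used by the PF, let $H(x)=\mathbb E[\prod_{s\le j<t}\psi_{y_j}(X_j)\mid X_s=x]$. Let $k(x,\cdot)$ be the density of $X_t$ given $X_s=x$, under the path law tilted by this product. Then
$$\Phi_{s,t}(\mu)(x')=(\mu,Hk(\cdot,x'))/(\mu,H).$$
Mixing gives $\sup H/\inf H\le\rho(y_s)/\epsilon^2$. Each tilted transition dominates $\epsilon^2$ times a probability measure independent of its starting point. Hence the oscillation of $k(\cdot,x')$ is at most $\tau^{t-s-1}/\epsilon$. Part (i) follows from this and the identity
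$$\Phi_{s,t}(\mu')(x')-\Phi_{s,t}(\mu)(x')=\frac{\big(\mu'-\mu,\ H\,[k(\cdot,x')-\Phi_{s,t}(\mu)(x')]\big)}{(\mu',H)}.\tag{4}$$
For (ii), write the difference as $\sum_{s<j<t}[\Phi_{j,t}(\mu_j)-\Phi_{j,t}(\eta_j^N)]$. Apply (4) and the variance formula for an i.i.d. sample to each term. Summing over $1\le j<t$ instead gives the first bound of (iii). One further sampling and weighting step gives the second. ∎

For densities $\eta,\eta'\ge\epsilon$, the affinity $a=\int\sqrt{\eta\eta'}\,d\nu$ satisfies $a\ge\epsilon$ and $1-a\le\|\eta-\eta'\|_2^2/(8\epsilon)$. Le Cam's inequality and $-\log a\le(1-a)/a$ give
$$1-\mathrm{TV}(\eta^{\otimes N},\eta'^{\otimes N})\ge\tfrac12a^{2N}\ge\tfrac12\exp\Big(-\frac{N\|\eta-\eta'\|_2^2}{4\epsilon^2}\Big).\tag{5}$$

**Lemma 2** *For a change of rate at most $\Delta$, and all $s\ge0$, $\ell\ge1$,*
$$d_H\big(\mathcal L^c(Y_{s+1:s+\ell}),\mathcal L^0(Y_{s+1:s+\ell})\big)\le C\Delta\sqrt\ell.$$

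**Proof:** Let $p_s^c,p_s^0$ be the laws of $X_s$. The kernel $Q^0$ contracts total variation by the factor $1-\epsilon$, so Pinsker's inequality and induction give $\mathrm{TV}(p_s^c,p_s^0)\le\Delta/\epsilon$. Consider the chain that starts from $p_s^c$ and then uses $Q^0$. On $X_{s+1:s+\ell}$, the KL divergence of the changed law from this one is at most $\ell\Delta^2$, and $d_H^2\le\mathrm{KL}$. Its Hellinger distance from the original law is $d_H(p_s^cQ^0,p_s^0Q^0)$. This is at most $C\Delta$, because both densities are at least $\epsilon$ and they differ by at most $\Delta/\epsilon^2$. The triangle inequality and data processing finish the proof. ∎

**Proof of Theorem 1:** Let $\ell$ be the least integer with $\tau^{\ell-1}\le N^{-1/2}$, so that $\ell\le C\log N$. Call the block $Y_{s:s+\ell-1}$ *good* if
$$\sum_{s<j<s+\ell}\tau^{s+\ell-j-1}\rho(Y_j)\le2b_0/\epsilon^2.$$
Given the states, disjoint blocks are independent, and each is good with probability at least $1/2$.

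Run two PFs through a good block from arbitrary predicted clouds at time $s$. Lemma 1 gives $N\,\mathbb E\|\eta_{s+\ell}^N-\eta_{s+\ell}'^N\|_2^2\le C$. By (5) and Jensen's inequality, their predicted clouds at time $s+\ell$ can be made equal with probability at least $c$. So a good block contracts total variation by the factor $1-c$, as in [5].

Let $g$ take values in $[0,1]$ and put $G=\mathbb E[g(Z_t^N)\mid Y_{1:t}]$. This is the same function of the observations under both systems. For $k\ge0$ define $G_k$ in the same way, with the PF restarted from a fixed predicted cloud at time $t-k\ell$. If $t-k\ell<1$, set $G_k=G$. Set $G_{-1}=0$.

By the contraction, $\mathbb E|G-G_k|^2\le(1-c/2)^k$ under either system. Thus $F_k=G_k-G_{k-1}$ has second moment at most $Ce^{-ck}$. It depends on at most the last $k\ell+1$ observations. Cauchy–Schwarz gives $|(P-P',F)|\le\sqrt{2(P+P',F^2)}\,d_H(P,P')$, so by Lemma 2,
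$$|\mathbb E^cG-\mathbb E^0G|\le C\Delta\sum_{k\ge0}e^{-ck}\sqrt{k\ell+1}\le C\Delta\sqrt{\log N}.\qquad∎$$

### 5.2. The Phase Tracking Model

Here $C_0$ denotes absolute constants, and $\Lambda_0\le1/16$ is chosen small in terms of them. The hypotheses of Theorem 1 hold with $\nu$ uniform, $\epsilon=1/2$ and $\rho\le3$.

The posterior has $\nu$-density $1+2\sum_{j\ge1}a_j(t)\cos jx$, where $a_j(t)=(\pi_t,\cos jx)$. With $a_0=\lambda_0=1$, an observation $y$ updates these coefficients to
$$a_j^+=\frac{\lambda_ja_j+\frac y2(\lambda_{j-1}a_{j-1}+\lambda_{j+1}a_{j+1})}{1+y\lambda_1a_1},\qquad j\ge1.\tag{6}$$
Define the *register* $r(t)=(r_j(t))_{j\ge1}$ by $r(0)=0$ and the update
$$r_j^+=r_{j-1}\frac{R_j}{R_{j-1}},\qquad R_0=1+\frac{y\lambda_1r_1}2,\qquad R_j=1+\frac{\lambda_jr_j}y+\frac{\lambda_j\lambda_{j+1}r_jr_{j+1}}4,\tag{7}$$
for $j\ge1$, where $r_0$ stands for $y$. Fix the bits and write $y_s=S_se^{u_s}$. In (7) we allow each $u_s$ to be a complex number at distance less than $1/2$ from $[-\log4,-\log2]$.

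**Lemma 3** *(i) We have $r_j(t)=0$ for $j>t$. For $1\le s\le t$ we have $r_{t-s+1}(t)=S_se^{v_s(t)}$, where $v_s(t)$ is holomorphic in $u$, real for real $u$, and $|v_s(t)-u_s|\le C_0\Lambda$. These entries have modulus in $[\frac18,1]$.*

*(ii) For gains in $[\frac14,\frac12]$, $a_j(t)=\prod_{i=1}^j\big(\lambda_{i-1}r_i(t)/2\big)$.*

*(iii) Fix $0\le s_0<t$, and let $\tilde v$ be obtained by resetting the register to zero at time $s_0$. Put $\|z\|_*=\max_{s_0<s\le t}2^{s-s_0}|z_s|$. Regarding $v(t)$ and $\tilde v(t)$ as functions of $u$,*
$$\|v(u)-\tilde v(u)\|_*\le C_0\Lambda,\qquad\|(\tilde v(u)-u)-(\tilde v(u')-u')\|_*\le C_0\Lambda\|u-u'\|_*.$$

**Proof:** (i) Put $v_s(s-1)=u_s$. At time $t\ge s$, the entry $v_s$ increases by $\log R_j-\log R_{j-1}$, where $j=t-s+1$. This increment depends only on $u_t$ and on the register entries belonging to times $s$, $s-1$ and $s-2$. On the convex region $-\log8\le\mathrm{Re}\,u_t\le0$, $|r_i|\le1$, the increment and its first derivatives are bounded by $C_0\lambda_{\max(1,j-1)}$. These bounds sum to at most $C_0\Lambda$. If $\frac12+C_0\Lambda<\log2$, induction on $t$ keeps us in the region and proves (i).

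(ii) Assume the formula before an update. The product after the update telescopes to $\frac y2\lambda_{j-1}a_{j-1}R_j/R_0$. Expanding $R_j$ gives the right side of (6).

(iii) Treat both comparisons together. In the first take $u'=u$ and $\chi=1$, and in the second take $\chi=0$. Let $M$ be the largest difference between the two values of $v_s$, multiplied by $2^{s-s_0}$, over all $s_0<s\le t$ and all times up to $t$.

Each argument of an increment of $v_s$ differs between the runs by at most $4\cdot2^{s_0-s}(M+\|u-u'\|_*+\chi)$. Indeed, the arguments belong to times at least $s-2$. Entries belonging to times at most $s_0$ differ by at most $\chi$, and occur only when $s\le s_0+2$.

Summing the increments, the two values of $v-u$ differ at every time by at most $C_0\Lambda(M+\|u-u'\|_*+\chi)$ in the weighted norm. For $C_0\Lambda\le1/3$ this gives $M\le2\|u-u'\|_*+\chi$. Substituting back proves both claims. ∎

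By (i) and (ii), $a_j(t)=0$ for $j>t$. For $1\le j\le t$,
$$\operatorname{sign}a_j(t)=S_tS_{t-1}\cdots S_{t-j+1},\qquad16^{-j}\le\frac{|a_j(t)|}{\lambda_1\cdots\lambda_{j-1}}\le2^{-j}.\tag{8}$$

The next lemma is the masking step. Its constant does not depend on the number $n$ of entries, although these are revealed exactly.

**Lemma 4** *Let the gain be uniform on $J$. Let $m,n\ge1$, $s_0\ge0$, $t_1=s_0+m+n$ and $t=t_1+m$. Put*
$$W=\big(r_1(t_1),\dots,r_n(t_1),\,Y_{t_1+1:t}\big).$$
*For every change of rate at most $\Delta$,*
$$\mathrm{TV}(\mathcal L^c(W),\mathcal L^0(W))\le C2^{-m}+C\Delta\sqrt{n+2m},$$
*with $C$ independent of $m,n,s_0$.*

**Proof:** Define $\tilde W$ like $W$, with the register reset at time $s_0$. It is a function of $n+2m$ consecutive observations. By Lemma 2, it suffices to show that the laws of $W$ and $\tilde W$ are within $C2^{-m}$ under each system. We may assume that $m$ is large.

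Let $B=\{s_0+m+1,\dots,t_1\}$. Condition on all bits up to time $t$ and on all gains up to time $t$ with index outside $B$. The vector $u=(u_s)_{s\in B}$ then has a density $p$ on the box $(\log J)^B$, with
$$p(u)\propto\prod_{s\in B}e^{u_s}\cdot\mathbb E\prod_{s\le t}(1+y_s\cos X_s).$$
Whatever the law of the states, $|\partial_s\log p|\le2$. In particular, each one-dimensional marginal density is bounded by a constant depending only on $J$.

Let $V(u)$ and $\tilde V(u)$ be the vectors $(v_s(t_1))_{s\in B}$ and $(\tilde v_s(t_1))_{s\in B}$. We construct a map $T$ with $\tilde V\circ T=V$. Let $u$ be complex, with each coordinate within $1/4$ of $\log J$. By Lemma 3(i), the map
$$z\mapsto V(u)-(\tilde V(z)-z)$$
sends the closed polydisc of radius $1/8$ about $u$ into itself. By Lemma 3(iii), it is a contraction for $\|\cdot\|_*$, restricted to the indices in $B$. Its fixed point $T(u)$ is a uniform limit of iterates, so it is holomorphic in $u$ and real for real $u$. Lemma 3(iii) also gives $\|Tu-u\|_*\le C_0\Lambda(1+\|Tu-u\|_*)$. Hence
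$$|(Tu)_s-u_s|\le e_s\triangleq2^{s_0-s},\qquad\sum_{s\in B}e_s\le2^{-m}.\tag{9}$$

A holomorphic function bounded by $e$ on a polydisc of radius $1/4$ has gradient of $\ell^1$ norm at most $4e$ at the centre. Applied to the components of $V-\mathrm{id}$, this shows that $V$, and hence $T$, is injective on the real box. Applied to (9), it shows that row $s$ of $DT-I$ has $\ell^1$ norm at most $4e_s$. Ostrowski's bound for diagonally dominant matrices, $|\det A|\ge\prod_s(|A_{ss}|-\sum_{k\ne s}|A_{sk}|)$, then gives
$$|\det DT|\ge1-4\cdot2^{-m}.$$

Let $\mathcal G$ be the set of points of the box for which each $u_s$ is farther than $e_s$ from the endpoints of $\log J$. Then $p(\mathcal G)\ge1-C2^{-m}$. For $u\in\mathcal G$, the point $Tu$ lies in the box and $p(Tu)\ge\exp(-2^{1-m})p(u)$. A change of variables gives
$$1-\mathrm{TV}(T_*p,p)\ge\int_{\mathcal G}\min\{p(u),\,p(Tu)|\det DT(u)|\}\,du\ge1-C2^{-m}.$$
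Since $V_*p=\tilde V_*T_*p$, we have $\mathrm{TV}(V_*p,\tilde V_*p)\le C2^{-m}$. Averaging over the conditioning finishes the proof. ∎

**Proof of Theorem 2:**

*Step 1: slower changes are invisible.* In case (a) this is Theorem 1. In case (b) take $n=n(N)$ and fix $m$. If $t<n+2m$, Lemma 2 gives $D_{t,N}\le C\Delta\sqrt{n+2m}$. Otherwise put $t_1=t-m$, and couple the two observation records so that their values of $W$ agree with maximal probability.

Fix two records with the same $W$. By Lemma 3(ii), their posteriors at time $t_1$ have the same coefficients $a_1,\dots,a_n$. By (8), the remaining coefficients satisfy $|a_j|\le2^{-j}N^{-1/2}$. So these posteriors are within $C/\sqrt N$ in total variation. The later observations agree. Hence Lemma 1(i) and (iii) give, under any coupling of the two PFs,
$$N\,\mathbb E\|\eta_s^N-\eta_s'^N\|_2^2\le C,\qquad t_1<s\le t.\tag{10}$$

At each of these $m$ times, couple the predicted clouds maximally, given the earlier predicted clouds. Once equal, they remain equal. Call $s$ *favourable* if $N\|\eta_s^N-\eta_s'^N\|_2^2\le K$. This is known before the clouds at time $s$ are drawn. By (5), they then meet with probability at least $e^{-K}/2$. By (10) and Markov's inequality, fewer than $m/2$ times are favourable with probability at most $C/K$. If the predicted clouds agree at time $t$, the whole outputs can be made equal. Together with Lemma 4, this proves
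$$d_N(\Delta)\le C\Delta\sqrt{n+2m}+C2^{-m}+C/K+(1-e^{-K}/2)^{m/2}.$$
Let $\Delta^2n\to0$, then $m\to\infty$, and then $K\to\infty$.

*Step 2: a test on $k$ bits.* The density of $Q^0$ is at least $1/2$. So (2) is a Markov kernel, and its $\chi^2$ divergence from $Q^0$, hence also its KL divergence, is at most $\Delta^2/4$. Under (2),
$$\mathbb E[\cos X_s\mid X_{s-1}]=\lambda_1\cos X_{s-1}+\Delta/4.$$
Thus $\mathbb E^cS_s\ge\Delta/16$, whereas $\mathbb E^0S_s=0$. Under both systems $|\mathrm{Cov}(S_s,S_{s+j})|\le\lambda_1^j$. By Chebyshev's inequality, comparing the mean of the last $k$ bits with $\Delta/32$ has both error probabilities at most $C/(k\Delta^2)$.

It remains to recover these bits from $Z_t^N$ with probability tending to one, for some $k$ of the order of the claimed memory and not exceeding it. Note that $\Delta\le1$ and $\Delta^2M(N)\to\infty$ force $N\to\infty$.

*Step 3: recovery in case (b).* Take $k=\lfloor(n-1)/4\rfloor$. Monotonicity gives
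$$(\lambda_1\cdots\lambda_k)^4\ge\lambda_1\cdots\lambda_{n-1}>N^{-1/2}.$$
Since $\lambda_j\le1/16$, (8) gives $|a_j(t)|\ge(\lambda_1\cdots\lambda_k)^2\ge N^{-1/4}$ for $j\le k$. By Lemma 1(iii), the estimates $(\bar\pi_t^N,\cos jx)$, $j\le k$, all have the correct sign except with probability $CkN^{-1/2}$. This tends to zero because $k\le\log N$. By (8), these signs determine the last $k$ bits.

*Step 4: recovery in case (a).* Take two bit sequences, and let $d_j=a_j-a_j'$ be the difference of their coefficients. Just after a time at which the bits differ, (8) gives $|d_1|\ge1/8$ and
$$\sup_j|d_j|\le8|d_1|.\tag{11}$$
For a common next observation $y$, (6) gives
$$(1+y\lambda_1a_1)\,d_j^+=\lambda_jd_j+\tfrac y2(\lambda_{j-1}d_{j-1}+\lambda_{j+1}d_{j+1})-y\lambda_1d_1\,(a_j')^+,$$
where $d_0=0$. By (1) and (11), $\lambda_i|d_i|\le\lambda_1|d_1|$ for every $i$. So the right side has modulus at most $2\lambda_1|d_1|$ for every $j$, and at least $\lambda_1|d_1|/4$ for $j=1$. Hence (11) persists, and $|d_1^+|\ge\lambda_1|d_1|/8$.

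It follows that sequences differing among their last $k$ bits have values of $a_1(t)$ at least $(\lambda_1/8)^k$ apart. Take $k=\lfloor\log N/(4\log(8/\lambda_1))\rfloor$, so that this gap is at least $N^{-1/4}$. Choose a bit sequence whose $a_1(t)$ is nearest to $(\bar\pi_t^N,\cos x)$. By Lemma 1(iii), its last $k$ bits are correct except with probability $CN^{-1/2}$. ∎

### 5.3. Additive Gaussian Models

**Lemma 5** *Let $F=(F_i)_{i\ge1}$ be real-analytic functions on $\mathbb R^\ell$. If $F$ is not injective outside any null set, there is an analytic diffeomorphism $\theta\ne\mathrm{id}$ between nonempty connected open sets such that $F\circ\theta=F$.*

**Proof:** Suppose first that the maximal rank $k$ of $DF$ is less than $\ell$. Near a point of rank $k$, choose coordinates whose first $k$ members are components of $F$. Locally $F$ depends only on these. Take for $\theta$ a small translation in the last coordinate.

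Now let $k=\ell$. The points of full rank form an open set $\Omega$ with null complement. Cover it by countably many open sets $O_j$, on each of which some $\ell$ components $F^{(j)}$ form a diffeomorphism. Put $\theta_j=(F^{(j)}|_{O_j})^{-1}\circ F^{(j)}$ on its open domain in $\Omega$. If $y,y'\in\Omega$ and $F(y)=F(y')$, then $y'=\theta_j(y)$ for some $j$.

On each component of the domain of $\theta_j$, the identity $F\circ\theta_j=F$ holds either everywhere or only on a null set. By hypothesis, it must hold everywhere on some component where $\theta_j\ne\mathrm{id}$. The chain rule shows that $D\theta_j$ is invertible there. Restrict $\theta_j$ to a small ball. ∎

**Proof of Theorem 3:** Normalize $w_t$ to be standard, and take $\psi_y=\exp(y\cdot h-|h|^2/2)$. Let $q$ be the density of $\zeta_t$. On a torus, regard $q$ and $h$ as periodic functions on $\mathbb R^d$. The posterior density is proportional to $\psi_{y_t}(x)P_y(x)$, where
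$$P_y(x)=\mathbb E^0\Big[q(x-f(X_{t-1}))\prod_{s<t}\psi_{y_s}(X_s)\Big].$$
For complex arguments, $|\psi_y|\le e^{|\mathrm{Re}\,y|^2/2}$ and $|q(x)|\le Ce^{C|\mathrm{Im}\,x|^2}$. So $P_y(x)$ is jointly entire, of order at most two in $x$, and positive for real arguments. Likewise, $\pi_t(A)$ is real-analytic in $y=y_{1:t}$ for every Borel set $A$.

Suppose that $t$ is the first time at which injectivity fails. Apply Lemma 5 to the values of $\pi_t$ on a countable generating algebra. This gives a map $\theta$, defined on a set $U$. Put $\delta(y)=y_t-\theta(y)_t$.

We claim that $\delta\not\equiv0$. For $t=1$ this is clear. For $t>1$, if $\delta\equiv0$ then $y$ and $\theta(y)$ have the same predictor at time $t$. Gaussian convolution and pushforward by $f$ are injective on measures, so they have the same $\pi_{t-1}$. Since $\theta$ preserves null sets, minimality of $t$ gives $\theta=\mathrm{id}$ almost everywhere, a contradiction.

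Equality of the posteriors gives, for a constant $\kappa(y)$,
$$K_y(x)\triangleq\log P_{\theta(y)}(x)-\log P_y(x)-\kappa(y)=\delta(y)\cdot h(x)\quad\text{for a.e. }x.\tag{12}$$
So the real-analytic functions $K_y$ span a space of dimension at most $p$.

Restrict them to a real line $x_0+ze$, and complexify $z$. The derivative $\partial_zK_y$ is meromorphic with simple poles. Its residue at a point is the order of vanishing of $P_{\theta(y)}$ there minus that of $P_y$. Because the span is finite-dimensional, all poles lie in one countable set that does not depend on $y$.

At any fixed point, the order of vanishing of $P_y$ is the same for almost every $y$. It is the index of the first Taylor coefficient that is not identically zero in $y$. Since $\theta$ preserves null sets, all residues vanish for almost every $y\in U$. For such $y$, the two entire functions have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $K_y$ is then a polynomial of degree at most two on the line.

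By continuity in $y$, the third derivative of $K_y$ along the line vanishes for every $y\in U$. The line was arbitrary, so each $K_y$ is a polynomial of degree at most two. On a torus it is periodic, hence constant. Choosing $y$ with $\delta(y)\ne0$ in (12) contradicts the assumption on $h$.

This proves injectivity on a Borel set of full measure. By the Lusin–Souslin theorem, the inverse is Borel. Under both systems $Y_{1:t}$ has a Lebesgue density, so the right side of (3) equals $\mathrm{TV}(\mathcal L^c(\pi_t),\mathcal L^0(\pi_t))$. For fixed observations the weights are positive and bounded, so $\bar\pi_t^N\to\pi_t$ weakly in probability [12]. Total variation is lower semicontinuous under weak convergence of laws, which gives the lower bound in (3). Data processing gives the upper bound. ∎

## 6. REFERENCES

[1] N. Vaswani, "Bound on errors in particle filtering with incorrect model assumptions and its implication for change detection," in *IEEE ICASSP*, 2004.

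[2] N. Vaswani, "Additive change detection in nonlinear systems with unknown change parameters," *IEEE Trans. Signal Processing*, vol. 55, no. 3, 2007.

[3] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[4] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[5] J. Karjalainen, A. Lee, S. S. Singh, and M. Vihola, "On the forgetting of particle filters," arXiv:2309.08517.

[6] A. S. Willsky, "Fourier series and estimation on the circle with applications to synchronous communication, Part I: Analysis," *IEEE Trans. Information Theory*, vol. 20, 1974.

[7] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conference on Information Theory*, 1957.

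[8] A. Shirikyan, "Control and mixing for 2D Navier–Stokes equations with space-time localised noise," *Ann. Sci. Éc. Norm. Supér.*, vol. 48, 2015.

[9] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, pp. 331–340, 1983.

[10] M. Ferrante and W. J. Runggaldier, "On necessary conditions for the existence of finite-dimensional filters in discrete time," *Systems & Control Letters*, vol. 14, 1990.

[11] N. J. Gordon, D. J. Salmond, and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proceedings-F*, vol. 140, pp. 107–113, 1993.

[12] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.
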